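\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\RL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}

\begin{document}
\title{When does a subspace embedding preserve the posterior?\\
Sharp thresholds for Bayesian $\ell_p$ regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian linear regression with Gaussian errors, every $\eps$-subspace embedding preserves the centered posterior up to relative Wasserstein error $O(\eps)$. We ask how small $\eps$ must be for errors with density proportional to $\exp(-|\xi|^p)$, and we determine the answer up to constants for every $1\le p<\infty$. It depends on the arithmetic of $p$. For $d$ variables and an exact fit, the critical distortion is $d^{-(1-2/p)}$ if $p$ is an even integer and $1/d$ otherwise. For a residual loss $R\ge d$ and $p\ne2$, it is $R^{-(1-1/p)}$ and $1/R$, respectively. We also determine the transition between these regimes. The results cover uniform and arbitrary Gaussian priors. Above the threshold we bound the factor by which posterior standard deviations can change. This bound is tight for every $p$ when $R\ge d$, and for every $R$ when $1<p<2$ or $p$ is even.
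\end{abstract}

\section{Introduction}
We study linear regression with $p$-generalized normal errors, a family that includes Laplace errors ($p=1$) and Gaussian errors ($p=2$). For data $[X,Y]\in\RL^{n\times(d+1)}$, the likelihood is proportional to $\exp(-\|X\beta-Y\|_p^p)$. An $\eps$-subspace embedding is a linear map $\Pi$ that preserves $\|\cdot\|_p^p$ on the columnspace of $[X,Y]$ up to a factor $1\pm\eps$. Running the analysis on the sketch $[\Pi X,\Pi Y]$ replaces the posterior $\mu$ by another distribution $\mu'$:
$$
\begin{array}{ccc}
\|X\beta-Y\|_p^p & \approx_{1\pm\eps} & \|\Pi X\beta-\Pi Y\|_p^p\\
\downarrow & & \downarrow\\
\mu & \overset{?}{\approx} & \mu'.
\end{array}
$$

For $p=2$, \citet{Geppert} split the Wasserstein distance between $\mu$ and $\mu'$ into two parts. One is the distance of the means, which is a matter of point estimation. The other is the distance of the centered distributions, which carry the statements about uncertainty. They bound the second part by an $\eps$-fraction of the posterior spread, whatever the dimension and the quality of the fit. The only assumption on $\Pi$ is the embedding property.

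Subspace embeddings exist for every $p$, and the extension to $\ell_p$ is proposed at the end of that paper. This leads to our question: \emph{how small must $\eps$ be so that every $\eps$-subspace embedding preserves the shape of the posterior?}

Table~\ref{tab} summarizes the answer. Here $R$ bounds the minimum of the loss, which is of order $n$ for large data sets drawn from the model. Below the threshold, the worst relative error is proportional to $\eps$ divided by the threshold. Above it, a posterior standard deviation can be wrong by a polynomial factor. Theorems~\ref{thm:upper} and~\ref{thm:lower} give the full statements, including $0<R<d$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
 & threshold, $R=0$ & threshold, $R\ge d$ & factor above it, $R\ge d$\\
\midrule
$p=2$ (known) & $1$ & $1$ & $1$\\
$p=4,6,8,\dots$ & $d^{-(1-2/p)}$ & $R^{-(1-1/p)}$ & $(\eps R^{1-1/p})^{(p-2)/(2p-2)}$\\
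all other $p>1$ & $d^{-1}$ & $R^{-1}$ & $(\eps R)^{|1/2-1/p|}$\\
$p=1$ & $d^{-1}$ & $R^{-1}$ & $\eps R$\\
\bottomrule
\end{tabular}
\caption{Critical distortion, and worst change of a posterior standard deviation. All entries are tight up to constants depending on $p$.}
\label{tab}
\end{table}

The sufficiency of $\eps\approx1/(d+R)$ is easy to explain, since the loss is of order $d+R$ on the bulk of the posterior. We show that this crude estimate cannot be improved unless $p$ is even. For even $p$ the sketching error is a polynomial, and it fluctuates much less than its size suggests. Proving this takes most of the work. The main tool, which also controls the range above the threshold, is a dimension-free description of the covariance of an $\ell_p$ posterior.

\section{Background and Related Work}
Subspace embeddings for $\ell_p$ can be obtained by random projections combined with sampling \citep{WZ}, or by sampling with Lewis weights \citep{CP}. The approach of \citet{Geppert} was continued for $p$-generalized normal errors by \citet{Munteanu} and for $p$-probit models by \citet{Ding}. We are not aware of earlier work that identifies the necessary distortion for any $p\neq2$. General error bounds for approximate posteriors are given by \citet{Huggins} in terms of a Fisher distance, and by \citet{Campbell} in terms of exponential moments of the log-likelihood error. These take the fluctuation of the error as an input. Our task is to find out how large it can be for a subspace embedding.

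Even exponents are exceptional in the theory of $L_p$ isometries \citep{Rudin} and in the subspace sketch problem \citep{LWW}. Our examples for the other exponents rest on the same basic fact, namely that $|t|^p$ is then not a polynomial. For general convex bodies, \citet{Klartag} used perturbations of small distortion to change the distribution of mass. Here both bodies are confined to the much smaller class defined by $\ell_p$ norms.

Our upper bounds use the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture by \citet{BKL}, which builds on a criterion of Song and Zhang; see also \citet{BK}. We combine it with a transport inequality of \citet{BL}, in the form given by \citet{Cordero}. One difficulty is that $|t|^p$ has no curvature at the origin for $p>2$. \citet{MP} overcame this for lattice models by other means. The principle that a function concentrates better when its gradient has mean zero is known as second order concentration \citep{BCG}. We need a version adapted to subspaces of $\ell_p$.

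\section{Preliminaries}
\subsection{General notation}
We fix $1\le p<\infty$ and assume $0<\eps\le1/2$. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $p$. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. A \emph{potential} is a convex function $W:\RL^d\to\RL$ of polynomial growth with $\int e^{-W}<\infty$. We write $\Sigma(\nu)$ for the covariance matrix of a distribution $\nu$, and $\bar\nu$ for its translate with mean zero.

The Bregman divergence of $W$ is $D_W(a,b)=W(b)-W(a)-\nabla W(a)^T(b-a)$. For the function $|t|^q$ with $q\in\{2,p\}$ and $q>1$, it satisfies the elementary estimate
\begin{equation}\label{breg}
D_q(a,b)\asymp(|a|+|b|)^{q-2}(a-b)^2.
\end{equation}
In particular, $D_q(a,b)\gtrsim|a-b|^q$ if $q\ge2$.

\subsection{Bayesian regression and subspace embeddings}
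Let $X$ have rank $d$, and absorb the scale of the errors into $[X,Y]$. The prior is proportional to $\exp(-\|S(\beta-m)\|_2^2)$, where $S=0$ gives the uniform prior. The two posteriors are $\mu\propto e^{-V}$ and $\mu'\propto e^{-V'}$, with
$$
V(\beta)=\|X\beta-Y\|_p^p+\|S(\beta-m)\|_2^2,\qquad
V'(\beta)=\|\Pi(X\beta-Y)\|_p^p+\|S(\beta-m)\|_2^2.
$$
We treat the prior as additional rows and write
\begin{equation}\label{rows}
V(\beta)=\sum_i|z_i|^{p_i},\qquad z_i=x_i^T\beta-y_i,
\end{equation}
where $p_i=p$ for $i\le n$ and $p_i=2$ for $i>n$. Rows that vanish identically are omitted. The letter $z$ without an index denotes the residual $X\beta-Y$.

\begin{definition}[instance]
An instance with parameters $(d,R,\eps)$ consists of $X,Y,S,m$ with $\min V\le R$, and a linear map $\Pi$ such that
$$(1-\eps)\|u\|_p^p\le\|\Pi u\|_p^p\le(1+\eps)\|u\|_p^p$$
for all $u$ in the columnspace of $[X,Y]$.
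\end{definition}

\subsection{Metrics}
The Wasserstein distance $\W(\nu,\nu')$ is the minimum of $(\E\|\beta-\beta'\|_2^2)^{1/2}$ over all couplings of $\nu$ and $\nu'$. For distributions with densities, the optimal coupling is unique and $\beta'$ is a function of $\beta$, by Brenier's theorem. Centering both distributions does not increase $\W$. We also use the symmetrized Kullback--Leibler divergence $J(\nu,\nu')=\KL(\nu\|\nu')+\KL(\nu'\|\nu)$, which does not depend on the coordinates.

\begin{definition}[worst relative error]
Taking the supremum over all instances with parameters $(d,R,\eps)$, let
$$\err_p(d,R,\eps)=\sup\frac{\W(\bar\mu,\bar\mu')}{\sqrt{\tr\Sigma(\mu)}}.$$
\end{definition}

The Gaussian result reads $\err_2\lesssim\eps$ \citep[Lemma 7 and Theorem 11 of the arXiv version]{Geppert}. To see it directly, write $\Sigma=\Sigma(\mu)$ and $\Sigma(\mu')=\Sigma^{1/2}B^2\Sigma^{1/2}$ with $\|B-I\|_2\lesssim\eps$. Then couple $\Sigma^{1/2}g$ with $\Sigma^{1/2}Bg$ for a standard normal vector $g$.

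\subsection{Log-concave distributions}
We will use the following known facts for $\nu\propto e^{-W}$, where $W$ is a potential.
\begin{enumerate}
\item[(F1)] $\Var_\nu f\le C\|\Sigma(\nu)\|_2\,\E_\nu\|\nabla f\|_2^2$ for all locally Lipschitz $f\in L_2(\nu)$. This is the KLS theorem \citep[Theorem 1.1]{BKL}.
\item[(F2)] Let $\xi$ be an affine image of $\beta\sim\nu$. Then $(\E\|\xi\|^q)^{1/q}\le Cq\,\E\|\xi\|$ for every norm and every $q\ge1$ \citep{Borell}. If $\xi\not\equiv0$ is real valued, then $\Pr[|\xi|\le\eta(\E\xi^2)^{1/2}]\le C\eta$ for all $\eta>0$ \citep{CW}.
\item[(F3)] $\E_\nu W\le\min W+d$. Indeed, for a minimizer $\gamma$ we have $W(\beta)-W(\gamma)\le\nabla W(\beta)^T(\beta-\gamma)$, and the right side has mean $d$.
\item[(F4)] If $\nu'$ also has a potential, the $\W$-optimal coupling satisfies $\E D_W(\beta,\beta')\le\KL(\nu'\|\nu)$ \citep[Equation (20) of the arXiv version]{Cordero}.
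\end{enumerate}

\section{Theory}
In this section we prove the upper bounds. Assume $p\neq2$ and put
$$N=d+R,\qquad\lambda=\eps N^{1-2/p},\qquad\tau=\lambda\,(N^{1-2/p}R^{2/p})^{1/p}.$$
The results are expressed by three quantities:
$$
\begin{array}{llll}
\toprule
 & \kappa & K & \Gamma\\
\midrule
p=1 & N & \eps N & K\\
p>1\text{ not even} & N & \eps N & K^{|1/2-1/p|}\\
p\ge4\text{ even} & N^{1-2/p}+N^{1-1/p}(R/N)^{2/p^2}\quad & \lambda^{p/(p-2)}+\tau^{p/(p-1)}\quad & K^{1/2-1/p}\\
\bottomrule
\end{array}
$$
The threshold will be $1/\kappa$. Above it, $K$ bounds the divergence and $\Gamma$ bounds the change of standard deviations. For even $p$ we have $\eps\kappa=\lambda+\tau$ and $\Gamma\asymp\lambda^{1/2}+\tau^{(p-2)/(2p-2)}$.

\subsection{The posterior covariance}
We begin with a standard interpolation argument that converts divergence into distance.

\begin{observation}\label{obs:path}
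Let $W$ and $W+g$ be potentials, $\nu_t\propto e^{-W-tg}$ and $J=J(\nu_0,\nu_1)$. Then
\begin{equation}\label{J}
J=\E_{\nu_0}g-\E_{\nu_1}g=\int_0^1\Var_{\nu_t}(g)\,dt.
\end{equation}
Moreover, $\Sigma(\nu_t)\preceq e^{C\sqrt J}\Sigma(\nu_0)$ for $t\in[0,1]$, and $\W^2(\nu_0,\nu_1)\le Ce^{C\sqrt J}J\,\|\Sigma(\nu_0)\|_2$.
\end{observation}
\begin{proof}
Equation (\ref{J}) follows from the definition of $J$ and from $\frac d{dt}\E_{\nu_t}f=-\Cov_{\nu_t}(f,g)$. For linear $f$, (F2) gives
$$\Big|\frac d{dt}\Var_{\nu_t}f\Big|=\big|\Cov_{\nu_t}((f-\E_{\nu_t}f)^2,g)\big|\le C\Var_{\nu_t}(f)\sqrt{\Var_{\nu_t}g}.$$
Integration yields the covariance bound. By (F1), for every test function $f$,
$$\Cov_{\nu_t}(f,g)^2\le C\|\Sigma(\nu_t)\|_2\Var_{\nu_t}(g)\,\E_{\nu_t}\|\nabla f\|_2^2.$$
By the Riesz representation theorem, $\nu_t$ therefore solves the continuity equation with a velocity field whose squared $L_2(\nu_t)$ norm is at most $C\|\Sigma(\nu_t)\|_2\Var_{\nu_t}g$. The time integral of this squared norm bounds $\W^2$ \citep[Theorem 8.3.1]{AGS}.
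\end{proof}

For $p=2$ the posterior precision is a multiple of $\sum_ix_ix_i^T$. Its substitute for general $p$ is
$$A(\nu)=\sum_i\rho_i(\nu)^{p_i-2}x_ix_i^T,\qquad\text{where }\rho_i(\nu)=(\E_\nu z_i^2)^{1/2}.$$
The next lemma resembles the fixed point equation for Lewis weights. It implies that the Cram\'er--Rao inequality is tight up to a constant for every $\ell_p$ posterior with $p>1$.

\begin{lemma}\label{lem:cov}
Let $p>1$.
\begin{enumerate}
\item[(a)] Let $V$ be any sum of the form (\ref{rows}), possibly of lower rank. Let $\nu\propto e^{-W}$ for a differentiable potential $W$ such that $W-V/2$ is convex. Then $A(\nu)\preceq C\,\Sigma(\nu)^{-1}$.
\item[(b)] The posterior satisfies $c\,\Sigma(\mu)^{-1}\preceq A(\mu)\preceq C\,\Sigma(\mu)^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose coordinates with $\Sigma(\nu)=I$. Let $\Lambda$ be the largest eigenvalue of $A=A(\nu)$, with unit eigenvector $\theta$. For small $s>0$, couple $\beta\sim\nu$ optimally with $\beta'\sim\nu'\propto e^{s\theta^T\beta}\nu$, and put $\delta=\beta'-\beta$. We have $\E\delta=s\theta+o(s)$ and $J(\nu,\nu')=s^2+o(s^2)$. Observation~\ref{obs:path}, (F4) and $D_W\ge D_V/2$ give
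$$\E\|\delta\|_2^2\lesssim s^2,\qquad\sum_i\E D_{p_i}(z_i,z_i')\lesssim s^2.$$

For $0<\eta<1$, consider the event $\eta\rho_i\le|z_i|+|z_i'|\le\rho_i/\eta$. For small $s$ it fails with probability at most $C\eta$, by (F2) and Markov's inequality. We split $\E x_i^T\delta$ according to this event. Using (\ref{breg}) on the event and the Cauchy--Schwarz inequality on its complement, we get
$$\rho_i^{p_i-2}(\E x_i^T\delta)^2\lesssim\eta^{-|p-2|}\,\E D_{p_i}(z_i,z_i')+\eta\,\rho_i^{p_i-2}\,\E(x_i^T\delta)^2.$$
Summing over $i$ gives $(\E\delta)^TA(\E\delta)\lesssim\eta^{-|p-2|}s^2+\eta\Lambda s^2$. Letting $s\to0$ yields $\Lambda\le C\eta^{-|p-2|}+C\eta\Lambda$. The choice $\eta=1/(2C)$ proves $\Lambda\lesssim1$.

(b) The upper bound is a case of (a). Integration by parts gives $\E[\nabla V(\beta-\E\beta)^T]=I$, and hence
$$\Sigma(\mu)^{-1}\preceq\E[\nabla V\nabla V^T]=\E\nabla^2V=\sum_ip_i(p_i-1)\,\E|z_i|^{p_i-2}\,x_ix_i^T.$$
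Since $p_i-2>-1$, the Hessian is integrable, and (F2) gives $\E|z_i|^{p_i-2}\lesssim\rho_i^{p_i-2}$.
\end{proof}

For $p>2$ we can now remove the exponential factor from Observation~\ref{obs:path}. The covariance may change considerably along the path, so we measure the length of the path one row at a time.

\begin{lemma}\label{lem:chain}
Let $p>2$ and $\Sigma(\mu)=I$. Let $\nu\propto e^{-W}$ for a differentiable potential $W$ such that $W-V/2$ is convex. Put $J=J(\mu,\nu)$. The displacement $\delta=\beta'-\beta$ of the optimal coupling satisfies
$$\E\|X\delta\|_p^p\lesssim J\qquad\text{and}\qquad\E\|\delta\|_2^2\lesssim J.$$
\end{lemma}
\begin{proof}
By (F4) and (\ref{breg}), $\sum_i\E|x_i^T\delta|^{p_i}\lesssim J$. This gives the first claim, and also
\begin{equation}\label{rho}
\sum_i|\rho_i(\nu)-\rho_i(\mu)|^{p_i}\lesssim J.
\end{equation}

Divide the path of Observation~\ref{obs:path} into $M\ge J$ equal steps $\mu=\nu^0,\dots,\nu^M=\nu$. By (\ref{J}), the divergences $J_j=J(\nu^j,\nu^{j+1})$ sum to $J/M\le1$. Apply the observation to each step, in coordinates where $\Sigma(\nu^j)=I$, and glue the couplings to obtain $\beta_0,\dots,\beta_M$. Write $\rho_{ij}=\rho_i(\nu^j)$, and let $a_{ij}$ be the $L_2$ norm of $x_i^T(\beta_{j+1}-\beta_j)$. Lemma~\ref{lem:cov}(a) applies to $\nu^j$ and gives $\sum_i\rho_{ij}^{p_i-2}a_{ij}^2\lesssim J_j$. Thus the lengths $\ell_i=\sum_j\rho_{ij}^{p_i/2-1}a_{ij}$ satisfy
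$$\sum_i\ell_i^2\lesssim M\sum_jJ_j=J.$$

Let $a_i\le\sum_ja_{ij}$ be the $L_2$ norm of $x_i^T(\beta_M-\beta_0)$. As long as $\sum_{l<j}a_{il}\le\rho_{i0}/2$, we have $\rho_{ij}\ge\rho_{i0}/2$. Therefore $\ell_i\gtrsim\rho_{i0}^{p_i/2-1}\min\{a_i,\rho_{i0}\}$. Note also that $a_i\le\rho_{i0}+\rho_{iM}$. It follows that
$$\rho_{i0}^{p_i-2}a_i^2\lesssim
\begin{cases}\ell_i^2&\text{if }\rho_{iM}\le2\rho_{i0},\\ (\rho_{iM}-\rho_{i0})^{p_i}&\text{otherwise.}\end{cases}$$
By Lemma~\ref{lem:cov}(b) and (\ref{rho}), $\E\|\beta_M-\beta_0\|_2^2\lesssim\sum_i\rho_{i0}^{p_i-2}a_i^2\lesssim J$. The optimal coupling does at least as well.
\end{proof}

\subsection{Embedding the likelihood}
Let $H(u)=\|\Pi u\|_p^p-\|u\|_p^p$ on the columnspace of $[X,Y]$, and let $h=V'-V$, so that $h(\beta)=H(z)$. In the rest of this section we use only
$$|H(u)|\le2\eps\|u\|_p^p,\qquad V/2\le V'\le2V,\qquad\min V\le2R.$$
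These conditions also hold with the data and the sketch exchanged, so every conclusion holds with $\mu$ and $\mu'$ exchanged. By (F3) and (F2), all the distributions $\mu_t\propto e^{-V-th}$, $t\in[0,1]$, satisfy
\begin{equation}\label{mom}
\E_{\mu_t}\|z\|_p^q\lesssim N^{q/p}\qquad(0\le q\le2p).
\end{equation}

For even $p$, the function $H$ is a homogeneous polynomial of degree $p$. The polarization formula bounds the associated symmetric $p$-linear form by $C\eps$ times the product of the norms of its arguments. In particular,
\begin{equation}\label{pol}
|\nabla^2H(w)[u,v]|\lesssim\eps\,\|w\|_p^{p-2}\|u\|_p\|v\|_p.
\end{equation}
The next two lemmas exploit this for the Hessian and for the mean gradient of $h$.

\begin{lemma}\label{lem:matrix}
Let $p\ge4$ and $\Sigma(\mu)=I$. Then $\|Xv\|_p\lesssim\|v\|_2$ for all $v$. Suppose further that $|u^TBv|\le\|Xu\|_p\|Xv\|_p$ for all $u,v$. Then every $T\in\RL^{d\times d}$ satisfies
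$$|\tr(B^TT)|\lesssim\psi\Big(\|T\|_F^2+\sum_{i\le n}\|Tx_i\|_2^p\Big),\qquad\text{where }\psi(s)=\min\{s^{1/2},s^{2/p}\}.$$
\end{lemma}
\begin{proof}
Let $(e_j)$ be an orthonormal basis and $a_j\ge0$. Jensen's inequality, $\|x_i\|_2\le\rho_i$ and Lemma~\ref{lem:cov} give
\begin{equation}\label{schatten}
\sum_{i\le n}\Big(\sum_ja_j^2(x_i^Te_j)^2\Big)^{p/2}\le\sum_ja_j^p\sum_{i\le n}\|x_i\|_2^{p-2}(x_i^Te_j)^2\lesssim\sum_ja_j^p.
\end{equation}
Taking a single nonzero $a_j$ proves the first claim.

Let $T=\sum_js_je_jf_j^T$ be a singular value decomposition. Put $a_j=\min\{1,\sqrt{s_j}\}$ and $b_j=\max\{s_j,\sqrt{s_j}\}$. Then $a_jb_j=s_j$ and $b_j^2\le s_j^2+a_j^2$. Since $p\ge4$, also $a_j^p\le s_j^2$. With independent standard normal $g_j$, let $u=\sum_ja_jg_je_j$ and $v=\sum_jb_jg_jf_j$. By (\ref{schatten}),
$$\E\|Xu\|_p^p\lesssim\|T\|_F^2,\qquad\E\|Xv\|_p^p\lesssim\|T\|_F^2+\sum_{i\le n}\|Tx_i\|_2^p.$$
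As $\tr(B^TT)=\E\,u^TBv$, H\"older's inequality gives the bound with exponent $2/p$. If $\|T\|_F=1$, then $\sum_{i\le n}\|Tx_i\|_2^p\lesssim1$ by (\ref{schatten}), so $|\tr(B^TT)|\lesssim1$. By homogeneity, $|\tr(B^TT)|\lesssim\|T\|_F$ for all $T$. This gives the exponent $1/2$.
\end{proof}

If $R=0$, the posterior is symmetric and $\E_\mu\nabla h=0$. In general we compare the posterior with its reflection.

\begin{lemma}\label{lem:mean}
For even $p\ge4$ and all $v\in\RL^d$, we have $|\E_\mu\nabla h^Tv|\lesssim\tau\|Xv\|_p$.
\end{lemma}
\begin{proof}
Move the origin to the minimizer of $V$. This leaves the columnspace unchanged and gives $\sum_i|y_i|^{p_i}\le2R$. Let $\check\mu$ be the reflection of $\mu$ in the origin, and let $(\beta,-\tilde\beta)$ be the optimal coupling of $\mu$ and $\check\mu$. Both distributions have the same entropy, so $\KL(\check\mu\|\mu)=\E V(-\tilde\beta)-\E V(\beta)$. Thus (F4) reduces to $\E\nabla V(\beta)^T(\beta+\tilde\beta)\le0$. The coupling $(\tilde\beta,-\beta)$ is optimal too, so the same holds with $\nabla V(\tilde\beta)$.

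Let $u_i=z_i+\tilde z_i$. Then $x_i^T(\beta+\tilde\beta)=u_i+2y_i$, and $p_i(z_i^{p_i-1}+\tilde z_i^{p_i-1})=w_iu_i$ with $w_i\asymp(|z_i|+|\tilde z_i|)^{p_i-2}$. Adding the two inequalities gives $\E\sum_iw_iu_i(u_i+2y_i)\le0$. By the Cauchy--Schwarz and H\"older inequalities and (\ref{mom}),
$$\E\|z+\tilde z\|_p^p\lesssim\E\sum_iw_iu_i^2\le4\,\E\sum_iw_iy_i^2\lesssim N^{1-2/p}R^{2/p}+R\lesssim(\tau/\lambda)^p.$$
Finally, $\nabla H$ is odd. Hence (\ref{pol}) and (\ref{mom}) yield
\begin{align*}
2|\E\nabla h^Tv|&=|\E(\nabla H(z)-\nabla H(-\tilde z))^TXv|\\
&\lesssim\eps\,\E\big[(\|z\|_p+\|\tilde z\|_p)^{p-2}\|z+\tilde z\|_p\big]\,\|Xv\|_p\lesssim\tau\|Xv\|_p.\qedhere
\end{align*}
\end{proof}

We are ready to bound the divergence between the two posteriors.

\begin{lemma}\label{lem:div}
For every $p\ne2$, we have $J(\mu,\mu')\lesssim\min\{(\eps\kappa)^2,K\}$.
\end{lemma}
\begin{proof}
By (\ref{mom}), $\E_{\mu_t}h^2\lesssim(\eps N)^2$. If $p$ is not even, the two expressions in (\ref{J}) now give the claim.

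Let $p\ge4$ be even. Put $\nu=\mu_{1/2}$ and $J_0=J(\mu,\nu)=(\E_\mu h-\E_\nu h)/2$. Since $J(\mu,\mu')=2J(\mu,\nu)+2J(\nu,\mu')$, by symmetry it suffices to bound $J_0$. Choose coordinates with $\Sigma(\mu)=I$, and let $\delta=\delta(\beta)$ be the optimal displacement from $\mu$ to $\nu$. The potential of $\nu$ is $V/2+V'/2$, so Lemma~\ref{lem:chain} gives
\begin{equation}\label{disp}
\E\|\delta\|_2^2+\E\|X\delta\|_p^p\lesssim J_0.
\end{equation}
We expand
\begin{equation}\label{three}
-2J_0=\E\big[h(\beta+\delta)-h(\beta)-\nabla h^T\delta\big]+(\E\nabla h)^T\E\delta+\sum_{j=1}^d\Cov(\partial_jh,\delta_j)
\end{equation}
and estimate the three terms in turn.

By (\ref{pol}), the first term is at most $C\eps\,\E[(\|z\|_p+\|z+X\delta\|_p)^{p-2}\|X\delta\|_p^2]$ in absolute value. By (\ref{mom}), this is at most $C\lambda(\E\|X\delta\|_p^4)^{1/2}$. Lemma~\ref{lem:matrix} gives $\|X\delta\|_p^4\lesssim\|\delta\|_2^2+\|X\delta\|_p^p$, and Jensen's inequality gives $\E\|X\delta\|_p^4\le(\E\|X\delta\|_p^p)^{4/p}$. So the first term is $O(\lambda\psi(J_0))$.

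By Lemmas~\ref{lem:mean} and~\ref{lem:matrix} and by (\ref{disp}), the second term is $O(\tau\min\{J_0^{1/2},J_0^{1/p}\})$.

For the third term, let $P_t$ be the Langevin semigroup of $\mu$, and put $Gf=\int_0^\infty\nabla P_tf\,dt$. Then $\Cov(f,g)=\E[(Gf)^T\nabla g]$. Since $V$ is smooth and convex, $\|\nabla P_tf\|_2^2\le P_t(f^2)/(2t)$ pointwise \citep[Theorem 4.7.2]{BGL}. By (F1), the operator $f\mapsto P_tf-\E f$ has norm at most $e^{-ct}$ on $L_2(\mu)$. Its norm on $L_\infty(\mu)$ is at most $2$, so by interpolation its norm on $L_p(\mu)$ is at most $2e^{-2ct/p}$. Writing $P_t=P_{t/2}P_{t/2}$ and integrating over $t$, we obtain
$$\E\|Gf\|_2^q\lesssim\E|f|^q\qquad\text{for }q\in\{2,p\}.$$
Let $T$ be the random matrix with columns $G\delta_j$. By linearity, $Tx_i=G(x_i^T\delta)$. Hence (\ref{disp}) gives
$$\E\Big[\|T\|_F^2+\sum_{i\le n}\|Tx_i\|_2^p\Big]\lesssim J_0.$$
The third term equals $\E\tr(\nabla^2h\,T)$. By (\ref{pol}), Lemma~\ref{lem:matrix} applies pointwise to $\nabla^2h/(C\eps\|z\|_p^{p-2})$. The Cauchy--Schwarz inequality, (\ref{mom}) and the concavity of $\psi^2$ show that the third term is $O(\lambda\psi(J_0))$.

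Altogether, (\ref{three}) gives
$$J_0\lesssim\lambda\min\{J_0^{1/2},J_0^{2/p}\}+\tau\min\{J_0^{1/2},J_0^{1/p}\}.$$
The first entries of the minima give $J_0\lesssim(\lambda+\tau)^2$. The second entries give $J_0\lesssim K$.
\end{proof}

\subsection{Bayesian $\ell_p$ regression}
Above the threshold, the two posteriors can be almost mutually singular. Their covariances can still be compared.

\begin{lemma}\label{lem:width}
If $\eps\kappa\ge1$, then $c\,\Gamma^{-2}\,\Sigma(\mu)\preceq\Sigma(\mu')\preceq C\,\Gamma^2\,\Sigma(\mu)$.
\end{lemma}
\begin{proof}
We have $K\gtrsim1$, and by symmetry one of the two inequalities suffices.

Let $p=1$, and let $f$ be affine with mean $0$ and variance $1$ under $\mu$. By (F2), $\E_\mu e^{c|f|}\le2$. The variational formula for $\KL$ and Lemma~\ref{lem:div} give $c\,\E_{\mu'}|f|\le\KL(\mu'\|\mu)+\log2\lesssim K$. By (F2) again, $\Var_{\mu'}f\lesssim K^2$.

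Now let $p>1$. Write $\Delta_vf(\beta)=f(\beta+v)+f(\beta-v)-2f(\beta)$, and define
$$Q(v)=\E_\mu\Delta_vV,\qquad Q'(v)=\E_{\mu'}\Delta_vV',\qquad|v|_\mu^2=v^T\Sigma(\mu)^{-1}v.$$
With $v_i=|x_i^Tv|$, estimate (\ref{breg}) gives $\Delta_vV\asymp\sum_i(|z_i|+v_i)^{p_i-2}v_i^2$. By (F2), it follows that $Q(v)\asymp\sum_i(\rho_i+v_i)^{p_i-2}v_i^2$. Since $v_i\le\rho_i|v|_\mu$, Lemma~\ref{lem:cov}(b) places $Q(v)$ between $|v|_\mu^2$ and $|v|_\mu^2(1+|v|_\mu)^{p-2}$, up to constants. The same holds for $\mu'$. With $a=\min\{p,2\}$ and $b=\max\{p,2\}$, we get
\begin{equation}\label{growth}
Q(v)\lesssim1+|v|_\mu^b,\qquad|v|_{\mu'}^a\lesssim1+Q'(v).
\end{equation}

To compare $Q$ and $Q'$ we use a change of shift inequality of the kind found in \citet{DK}:
$$(|z_i'|+v_i)^{p_i-2}v_i^2\lesssim(|z_i|+v_i)^{p_i-2}v_i^2+D_{p_i}(z_i,z_i').$$
It is clear if $|z_i|+v_i$ and $|z_i'|+v_i$ are within a factor of two. Otherwise $\zeta=\max\{|z_i|,|z_i'|\}$ exceeds both $v_i$ and $2\min\{|z_i|,|z_i'|\}$. Then the left side is at most $(2\zeta)^{p_i}\lesssim D_{p_i}(z_i,z_i')$. Summing over $i$ and using (F4) and Lemma~\ref{lem:div} gives $\E_{\mu'}\Delta_vV\lesssim Q(v)+K$.

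If $p$ is not even, we use $|\Delta_vh|\le2\eps(\Delta_vV+4V)$ and $\E_{\mu'}V\lesssim N$. If $p$ is even, (\ref{pol}), (\ref{mom}) and Young's inequality give
$$\E_{\mu'}|\Delta_vh|\lesssim\lambda\|Xv\|_p^2+\|Xv\|_p^p\lesssim\lambda^{p/(p-2)}+\|Xv\|_p^p\lesssim K+Q(v).$$
In both cases $Q'(v)\lesssim Q(v)+K$. Scale $v$ so that $|v|_\mu^b=K$. Then (\ref{growth}) gives $|v|_{\mu'}^a\lesssim K$, and so $|v|_{\mu'}\lesssim K^{1/a-1/b}|v|_\mu=\Gamma|v|_\mu$.
\end{proof}

Combining the lemmas gives our first main result.

\begin{theorem}\label{thm:upper}
Let $p\ne2$ and consider any instance with parameters $(d,R,\eps)$.
\begin{enumerate}
\item[(a)] If $\eps\kappa\le1$, then $\W(\mu,\mu')\lesssim\eps\kappa\,\|\Sigma(\mu)\|_2^{1/2}$, and the total variation distance between $\mu$ and $\mu'$ is $O(\eps\kappa)$.
\item[(b)] If $\eps\kappa\ge1$, then the standard deviations of any linear function of $\beta$ under $\mu$ and $\mu'$ differ by a factor $O(\Gamma)$.
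\end{enumerate}
Consequently, $\err_p(d,R,\eps)\lesssim\eps\kappa$ in case (a) and $\err_p(d,R,\eps)\lesssim\Gamma$ in case (b).
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:div}, Observation~\ref{obs:path} and Pinsker's inequality. Part (b) is Lemma~\ref{lem:width}. For the last claim, use $\W(\bar\mu,\bar\mu')\le\W(\mu,\mu')$ in case (a) and $\W^2(\bar\mu,\bar\mu')\le\tr\Sigma(\mu)+\tr\Sigma(\mu')$ in case (b).
\end{proof}

Note that part (a) also controls the posterior mean, on the scale of the posterior standard deviation.

\section{Worst Case Examples}
We now construct instances that match Theorem~\ref{thm:upper}. All of them use the uniform prior, and we assume $d\ge3$.

\subsection{Data generation}
Write $\beta=(t,s,x)\in\RL\times\RL\times\RL^{d-2}$. Let $\sigma$ and $\sigma'$ be the standard deviations of $t$ under $\mu$ and $\mu'$. We have $\W(\bar\mu,\bar\mu')\ge\sigma'-\sigma$. Multiplying the other columns of $X$ by a large number makes $\tr\Sigma(\mu)$ approach $\sigma^2$, and changes neither $\sigma,\sigma'$ nor the parameters. Every instance therefore gives
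\begin{equation}\label{stretch}
\err_p(d,R,\eps)\ge\sigma'/\sigma-1.
\end{equation}

Call a function $F(\beta,y)$ on $\RL^{d+1}$ \emph{admissible} if it vanishes only at the origin and is a finite sum of $(p/2)$-th powers of positive semidefinite quadratic forms.

\begin{observation}\label{obs:real}
Let $F,F'$ be admissible with $|F'-F|\le\eps F/4$. Fix $y$ with $\min_\beta F(\beta,y)\le R/2$. Then there are instances with parameters $(d,R,\eps)$ whose values $\sigma,\sigma'$ are arbitrarily close to those of the potentials $F(\cdot,y)$ and $F'(\cdot,y)$, taken in either order.
\end{observation}
\begin{proof}
For a standard normal vector $g$, the function $\|Bw\|_2^p$ is a constant multiple of $\E|g^TBw|^p$. Approximate this expectation by a finite sum, uniformly on the sphere. For every $\eta>0$ we obtain matrices $Z,Z'$ with $\|Zw\|_p^p\in(1\pm\eta)F(w)$ and $\|Z'w\|_p^p\in(1\pm\eta)F'(w)$ for all $w$. Define $X\beta-Y=Z(\beta,y)$ and $\Pi=Z'Z^+$, where $Z^+$ is a left inverse of $Z$. For small $\eta$ this is an instance with the given parameters, also when $Z$ and $Z'$ are exchanged. The moments converge as $\eta\to0$ by dominated convergence.
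\end{proof}

Multiplying $\eps$ and $R$ by constants changes $\eps\kappa$ and $\Gamma$ only by constant factors. It is thus enough to find admissible pairs with $|F'-F|\lesssim\eps F$ and $\min_\beta F\lesssim R$. We put $r^2=\|x\|_2^2+y^2$, and evaluate at $y=R^{1/p}$ unless stated otherwise. All our functions are within constant factors of
$$F_0=|t|^p+|s|^p+r^p.$$
Three simple facts will be used repeatedly.
\begin{enumerate}
\item[(E1)] We have $r^p\gtrsim N$ with probability at least $3/4$. This is trivial for $R\ge d$. For $R<d$, the normalizing constant is at least $e^{-Cd}$ times the volume of $\{\|x\|_2^p\le d\}$. Hence $\Pr[\|x\|_2^p\le\eta d]\le Ce^{Cd}\eta^{(d-2)/p}$, which is at most $1/4$ for a small constant $\eta$.
\item[(E2)] An even potential $\phi$ on $\RL$ gives a standard deviation of order $t_1$, where $\phi(t_1)=\phi(0)+1$. This follows from convexity. For $\phi(t)=(t^2+L^2)^{p/2}$, it is of order $(1+|L|)^{1-p/2}$.
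\item[(E3)] If $|t|\le a$ with probability at least $1/2$, then $t$ has standard deviation $O(a)$, by (F2).
\end{enumerate}

\subsection{Comparison of standard deviations}
In the next three lemmas, a pair \emph{achieves} the ratio $\max\{\sigma'/\sigma,\sigma/\sigma'\}$. This is at least $1$, so we may assume that any ratio claimed up to constants is large.

\begin{lemma}\label{lem:small}
For $1\le p<2$, a ratio $\gtrsim(\eps N)^{1/p-1/2}$ can be achieved. For $p=1$, a ratio $\gtrsim\eps R$ can be achieved.
\end{lemma}
\begin{proof}
Let $F=F_0$ and $F'=(t^2+\eps^{2/p}r^2)^{p/2}+|s|^p+r^p$. Subadditivity gives $0\le F'-F\le\eps r^p$. We have $\sigma\asymp1$. Conditioning on $r$ and using (E1) and (E2) gives $\sigma'\gtrsim(\eps N)^{1/p-1/2}$.

For the second claim, let $F=|t-y|+|t+y|+|s|+r$ and $F'=F+\eps|t|$. By (E2), $\sigma\gtrsim R$ and $\sigma'\lesssim1/\eps$.
\end{proof}

\begin{lemma}\label{lem:even}
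For even $p\ge4$, a ratio $\gtrsim\Gamma$ can be achieved.
\end{lemma}
\begin{proof}
First let $F=F_0$ and $F'=F_0+\eps(t^2+r^2)^{p/2}$. Then $\sigma\asymp1$. Given $r$ with $r^p\gtrsim N$, the function $F'$ is even in $t$ and has second derivative $\gtrsim\lambda$. By (E1)--(E3), $\sigma'\lesssim\lambda^{-1/2}$.

It remains to treat the case that $\tau$ is large and $\tau^{(p-2)/(p-1)}\ge\lambda$. Put $s_0=\tau/\lambda$, so that $s_0\ge\tau^{1/(p-1)}$ and $s_0^p=N^{1-2/p}y^2$. With the constant $b=R^{1/p}/s_0\le1$, let
$$F=t^p+s^p+y^p+\big(\|x\|_2^2+(y-bs)^2\big)^{p/2},\qquad F'=F+\eps\big((t-s)^2+r^2\big)^{p/2}.$$
Again $\sigma\asymp1$. Fix $x$ with $r^p\gtrsim N$. The minimizer $(t_*,s_*)$ of $F'$ satisfies
\begin{align*}
t_*^{p-1}&=\eps(s_*-t_*)\big((t_*-s_*)^2+r^2\big)^{p/2-1},\\
s_*^{p-1}+t_*^{p-1}&=b(y-bs_*)\big(\|x\|_2^2+(y-bs_*)^2\big)^{p/2-1}.
\end{align*}
By the first equation $t_*$ lies between $0$ and $s_*$. By the second, $s_*>0$. If $s_*\le s_0/2$, the second equation gives $s_*^{p-1}\gtrsim byr^{p-2}\gtrsim s_0^{p-1}$. So $s_*\gtrsim s_0$ in any case. If $t_*\le s_*/2$, the first equation gives $t_*^{p-1}\gtrsim\lambda s_0=\tau$. So $t_*\gtrsim\tau^{1/(p-1)}$ in any case.

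By (\ref{breg}), $F'$ exceeds its minimum over $(t,s)$ by at least $c|t-t_*|^p$. Thus (F3) in dimension two gives $\E[|t-t_*|^p\mid x]\lesssim1$. With (E1), we get $\rho=(\E t^2)^{1/2}\gtrsim\tau^{1/(p-1)}$. Lemma~\ref{lem:cov}(a), applied to the single row $t$, gives $\rho^{p-2}\sigma'^2\lesssim1$. Hence $\sigma'\lesssim\tau^{-(p-2)/(2p-2)}$.
\end{proof}

For the remaining exponents we hide the perturbation by matching moments. If a function on an interval is not a polynomial, there is a finitely supported signed measure $\omega$ that annihilates all polynomials of degree at most $\lceil p\rceil$, but not that function. This is the step that fails for even $p$.

\begin{lemma}\label{lem:odd}
Let $p>2$ not be even. Then a ratio $\gtrsim(\eps R)^{1/2-1/p}$ can be achieved. Moreover, for all large $d$, a ratio of at least $1+c$ can be achieved with $y=0$ and $|F'-F|\lesssim F/d$.
\end{lemma}
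\begin{proof}
Choose $\omega$ for the function $|u|^{p-2}u$ on $\RL$. Let $\pi\ge2|\omega|$ be a symmetric, finitely supported measure, and let $\pi'=\pi+\omega$. With $L=\eps^{1/p}y$, let
$$F=r^p+(t^2+s^2)^{p/2}+\int|s-uL|^p\,d\pi(u),$$
and define $F'$ with $\pi'$ in place of $\pi$. Then $|F'-F|\lesssim|L|^p\le\eps F$. This is clear for $|s|\le C|L|$, and otherwise follows by Taylor expansion in $uL/s$.

Under both potentials, $(t,s)$ is independent of $x$. The minimizer of $F$ in $(t,s)$ is $(0,0)$. By homogeneity, that of $F'$ is $(0,c_*L)$ for a constant $c_*$, and $c_*\ne0$ by the choice of $\omega$. Both functions remain convex after subtracting $c|s|^p$. As in the previous proof, $s$ is therefore within $O(1)$ of its minimizing value with probability at least $3/4$. Conditioning on $s$ and using (E2) and (E3) gives $\sigma\gtrsim1$ and $\sigma'\lesssim L^{1-p/2}$. This proves the first claim.

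For the second claim, choose $\omega$ for the function $u^{p/2-1}$ on $(0,\infty)$. Put $\pi=2|\omega|$ and $\pi'=\pi+\omega$. Let
$$f(t,L)=\int(t^2+uL^2)^{p/2}\,d\pi(u),$$
and let $v(L)$ be the variance of the density proportional to $e^{-f(\cdot,L)}$. Define $f'$ and $v'$ with $\pi'$. Taylor expansion in $uL^2/t^2$ gives $|f'-f|\lesssim L^p$. Substituting $t=L^{1-p/2}\xi$, we have
$$f(t,L)-f(0,L)\to\frac p2\,\xi^2\int u^{p/2-1}d\pi\qquad(L\to\infty).$$
By convexity the limit is also a lower bound. Dominated convergence gives $pL^{p-2}v(L)\to1/\int u^{p/2-1}d\pi$, and the corresponding limit for $v'$ is different. So we can fix a constant $L$ with $v(L)\ne v'(L)$.

Now let $a^p=pL^p/d$, $F=r^p+|s|^p+f(t,ar)$ and $F'=r^p+|s|^p+f'(t,ar)$. Then $|F'-F|\lesssim F/d$. Take $y=0$. Under the density proportional to $e^{-\|x\|_2^p}$, the variable $r^p$ has a Gamma distribution with shape $(d-2)/p$. Hence $ar\to L$ in probability as $d\to\infty$. With expectations under this density, bounded convergence gives
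$$\sigma^2=\frac{\E\int t^2e^{-f(t,ar)}\,dt}{\E\int e^{-f(t,ar)}\,dt}\to v(L).$$
In the same way, $\sigma'^2\to v'(L)$.
\end{proof}

\subsection{Matching lower bounds}
The examples now give our second main result.

\begin{theorem}\label{thm:lower}
Let $p\ne2$, $d\ge3$ and $R\ge0$.
\begin{enumerate}
\item[(a)] If $\eps\kappa\le1$, then $\err_p(d,R,\eps)\asymp\eps\kappa$.
\item[(b)] If $\eps\kappa\ge1$, then $\err_p(d,R,\eps)\asymp\Gamma$, provided that $R\ge d$, or $1<p<2$, or $p$ is even.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are in Theorem~\ref{thm:upper}.

(a) Let $C_1$ be a sufficiently large constant. If $\kappa<2C_1$, take $Y=0$ and $\Pi=(1-\eps)^{1/p}I$. Then $\sigma'/\sigma\ge1+\eps/p$, and (\ref{stretch}) gives the claim.

Otherwise put $\eps_1=C_1/\kappa\le1/2$. Lemmas~\ref{lem:small}--\ref{lem:odd} and Observation~\ref{obs:real} give an instance with parameters $(d,R/2,\eps_1)$ and $\sigma'/\sigma\ge1+c$. In Lemma~\ref{lem:odd} we use the first claim if $R\ge d$ and the second if $R<d$. Let $M=\lceil2\eps_1/\eps\rceil$ and $V_j=(1-j/M)V+(j/M)V'$ for $0\le j\le M$. Each $V_j$ is the potential of a data set obtained by stacking scaled copies of $[X,Y]$ and $\Pi[X,Y]$, and $\min V_j\le R$. The natural map between consecutive columnspaces has distortion at most $2\eps_1/M\le\eps$. One of the $M$ steps increases the standard deviation of $t$ by a factor of at least $(1+c)^{1/M}$. By (\ref{stretch}), $\err_p\gtrsim1/M\gtrsim\eps\kappa$.

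(b) In the stated cases, Lemmas~\ref{lem:small}--\ref{lem:odd}, Observation~\ref{obs:real} and (\ref{stretch}) give $\err_p\ge c\,\Gamma-1$. By (a) and monotonicity in $\eps$, also $\err_p\gtrsim1$. Together these prove the claim.
\end{proof}

\begin{corollary}
For every $1\le p<\infty$ and $d\ge3$, the largest distortion that guarantees $\err_p(d,0,\eps)\le\eta$, where $0<\eta\le c$, is of order $\eta\,d^{-(1-2/p)}$ if $p$ is an even integer, and of order $\eta/d$ otherwise. In particular, it is independent of the dimension only for $p=2$.
\end{corollary}

\section{Conclusion}
We have determined, for every $p$, $d\ge3$ and $R$, how accurate an $\ell_p$ subspace embedding must be to preserve the centered posterior. The dimension-free guarantee of \citet{Geppert} is special to Gaussian errors. For every other $p$, an embedding of constant distortion can change a posterior standard deviation by a factor polynomial in the residual loss.

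The case $Y=0$, $S=0$ has a geometric meaning. There $\Sigma(\mu)$ is a multiple, depending only on $d$ and $p$, of the inertia matrix of the body $\{\beta:\|X\beta\|_p\le1\}$. Our thresholds thus also determine how close the unit balls of two subspaces of $\ell_p$ must be to force their inertia ellipsoids to be close.

Two limitations remain. Above the threshold and for $R<d$, we do not know whether $\Gamma$ is tight when $p=1$ or when $p>2$ is not even. Also, our lower bounds concern what follows from the embedding property alone, on worst case data. A particular random sketch may perform better. By Theorem~\ref{thm:lower}, a proof of this has to use more about the sketch or the data than the distortion and the residual loss.

\end{document}
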